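# Exact Limits of the Maximum Cosine Framework in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Cosine Framework of Bshouty and Haddad-Zaknoon derives linear classifiers from bounds of the form $\cos\theta\ge\gamma\ell$, where $\theta$ is the angle to the target and $\gamma$ is the margin. We determine, for every margin, the largest $\ell$ that can be guaranteed after one pass. For deterministic algorithms with perceptron updates, the optimum tends to $\sqrt{1+\pi^2/4}\approx1.862$ as $\gamma\to0$, and an explicit step size attains it. For arbitrary randomized algorithms with subexponential memory, it tends to $\sqrt{1+e^2}\approx2.896$. The same constants govern the actual cosine with the maximum margin separator. The corresponding constant is $1$ for Aggressive ROMMA, which is the worst possible for perceptron updates, and at most $1.26$ for the Maximum Cosine Perceptron. We also show that $1/\sqrt{1+e^2}$ is the critical margin for testing separability in one pass.

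## 1 Introduction

A learner that reads a large dataset once, with little memory, cannot in general compute the maximum margin separator. Bshouty and Haddad-Zaknoon [1] propose that it maintain a lower bound on the cosine between its hypothesis and the target, and maximize this bound at each update. Their *Maximum Cosine Framework* (MCF) recovers Aggressive ROMMA [2] and produces the *Maximum Cosine Perceptron* (MCP). They suggest that tighter cosine bounds bring the hypothesis closer to the target. We ask how tight such a bound can be at the end of the pass.

The closest earlier work concerns streaming minimum enclosing balls. Zarrabi-Zadeh and Chan [3] approximate the radius within $3/2$ while storing one ball, and Rai et al. [4] apply their method to SVMs. With more memory, Agarwal and Sharathkumar [5] and Chan and Pathak [6] placed the best ratio between $1.207$ and $1.22$. Giliberti, Hajiaghayi and Monemizadeh [7] recently proved that it is $2/\sqrt e$. These ratios do not settle our question. Unit vectors with margin $\gamma$ have enclosing radius $\sqrt{1-\gamma^2}$, so as $\gamma\to0$ the ratios $3/2$ and $2/\sqrt e$ certify only $1/\gamma\ge1.34$ and $1/\gamma\ge1.76$. Lower bounds are also known for finding separators of small margin [8], for streaming soft-margin SVMs [9], and for merging margin coresets [10]. Dual certificates are used in [11] to obtain mistake bounds.

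In this work, we answer the question for two classes of algorithms. Let the examples have norm at most $1$ and maximum margin $\gamma=\cos\varphi$. Define
$$\Lambda_P(\gamma)=\sqrt{1+\Big(\frac{\varphi-\sin\varphi\cos\varphi}{\sin^2\varphi}\Big)^2},\qquad \Lambda_S(\gamma)=\sqrt{1+\frac{1-\gamma}{1+\gamma}\,e^{2/(1+\gamma)}}.$$
We prove that the optimal $\ell$ is $\Lambda_P(\gamma)$ for deterministic algorithms with perceptron updates. The impossibility result holds in dimension three, even if the step sizes are computed with unlimited memory. For all randomized algorithms with memory subexponential in the dimension, the optimum is $\Lambda_S(\gamma)$.

We also bound the actual cosine with the maximum margin separator. In either class, with $\Lambda$ the corresponding function and $\kappa=\Lambda(0)$, the best cosine that can be guaranteed lies between
$$\gamma\Lambda(\gamma)\qquad\text{and}\qquad \Gamma_\kappa(\gamma)\triangleq\frac{\gamma}{\sqrt{\gamma^2+(1-\gamma^2)/\kappa^2}}.$$
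It therefore equals $\kappa\gamma+O(\gamma^2)$. We do not determine the lower order terms. As $\gamma\to1$, the ratio $\sqrt{(1-\gamma^2)/(1-\Lambda^{-2})}$ tends to $3/2$ and to $2/\sqrt e$, so the constants of [3] and [7] appear at one end of the two curves.

Sect. 2 defines the problem and states three lemmas. Sect. 3 derives the Arc Perceptron and proves that it is optimal. Sect. 4 treats general algorithms with bounded memory. Sect. 5 gives examples on which Aggressive ROMMA and the MCP fall short of the optimum.

## 2 Cosine Bounds in a Single Pass

### 2.1 Problem Settings

The input is a sequence $(\mathbf a_0,y_0),\dots,(\mathbf a_T,y_T)$ with $\mathbf a_i\in\mathbb R^n$, $n\ge2$, $\|\mathbf a_i\|\le1$ and $y_i=\pm1$. We call $\mathbf x_i=y_i\mathbf a_i$ an example and write $X$ for the sequence of examples. Let $\gamma(X)$ be the distance from the origin to $\operatorname{conv}X$. The shortest point $\mathbf z$ of a compact convex set $C$ satisfies
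$$\mathbf z\cdot\mathbf x\ge\|\mathbf z\|^2\quad\text{for all }\mathbf x\in C.\tag{1}$$
Hence $X$ is separable exactly when $\gamma(X)>0$. In that case $\gamma(X)$ is the maximum margin, and the unit maximum margin separator $\mathbf w^*$ is the direction of the shortest point of $\operatorname{conv}X$. For a number $\gamma\in[0,1)$ we write $\varphi=\arccos\gamma$ and $\sigma=\sin\varphi$.

An algorithm follows the *perceptron scheme* if $\mathbf w_1=\mathbf x_0$ and $\mathbf w_{i+1}=\mathbf w_i+\lambda_i\mathbf x_i$ with $\lambda_i\in[0,\infty]$. As in [1], $\lambda_i=\infty$ means $\mathbf w_{i+1}=\mathbf x_i$. The step size may be any function of the examples seen so far. Dividing $\mathbf w_i$ by the sum of its coefficients gives a point $\mathbf z_i\in\operatorname{conv}X$ with the same direction. The scheme thus amounts to choosing
$$\mathbf z_1=\mathbf x_0,\qquad \mathbf z_{i+1}\in[\mathbf z_i,\mathbf x_i].$$

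An algorithm has *memory $s$* if it keeps at most $s$ bits between consecutive examples. Its computation and its random bits are free.

### 2.2 The Cosine Bound

At the end of the pass, an algorithm outputs a unit hypothesis $\mathbf v$ and a number $\ell$. In the perceptron scheme, $\mathbf v$ is the direction of $\mathbf w_{T+1}$. The output is *valid* if
$$\mathbf w\cdot\mathbf v\ge\ell\,\min_i\mathbf w\cdot\mathbf x_i$$
for every unit vector $\mathbf w$ that separates $X$. This is the inequality maintained in [1].

An algorithm *attains $\ell_0$ at margin $\gamma$* if, on every separable $X$, its output is valid, and $\ell\ge\ell_0$ whenever $\gamma(X)\le\gamma$. A randomized algorithm must do this with probability at least $2/3$ on each $X$. The next three lemmas are proved in Appendix A.

**Lemma 1.** *Let $X$ be separable.*

1. *If $\mathbf z\in\operatorname{conv}X$, then $(\mathbf z/\|\mathbf z\|,1/\|\mathbf z\|)$ is valid.*
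2. *Every valid output satisfies $\ell\gamma(X)\le\mathbf w^*\cdot\mathbf v\le1$.*
3. *In the perceptron scheme, let $\ell_i=1/\|\mathbf z_i\|$, $\xi_i=\lambda_i/\|\mathbf w_i\|$ and $\gamma_i=\mathbf w_i\cdot\mathbf x_i/\|\mathbf w_i\|$. Then*
$$\ell_{i+1}=\frac{\ell_i+\xi_i}{\sqrt{1+\|\mathbf x_i\|^2\xi_i^2+2\gamma_i\xi_i}}.$$

Part 3 is the local cosine bound of [1, Sect. 3], whose maximization yields Aggressive ROMMA. That algorithm therefore moves to the shortest point of $[\mathbf z_i,\mathbf x_i]$, which is the step of Gilbert [12].

The second lemma is the tool for Sect. 3. Let $\mathbf c(\theta)=(\cos\theta,\sin\theta)$ and $g(\theta)=\theta/\sin\theta$, with $g(0)=1$. For $\psi\in(0,\pi)$ define
$$K(\psi)=\frac{\psi-\sin\psi\cos\psi}{\sin^2\psi},\qquad \mathbf u_\psi=\mathbf c(2\psi)+K(\psi)\,\mathbf c(2\psi-\pi/2),$$
$$A(\psi)=\|\mathbf u_\psi\|=\sqrt{1+K(\psi)^2},\qquad f_\psi(\theta)=\mathbf u_\psi\cdot\mathbf c(\theta).$$
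Thus $\Lambda_P(\gamma)=A(\varphi)$.

**Lemma 2.** *The functions $g$ and $A$ increase on $(0,\pi)$. For $\psi\in(0,\pi)$:*

1. *$f_\psi(\psi)=g(\psi)$ and $f_\psi(2\psi)=1$.*
2. *$f_\psi\le g$ on $[0,\pi)$.*
3. *If $0<\beta<\psi\le\theta\le2\beta$, then $f_\beta(\theta)\le f_\psi(\theta)$.*
4. *If $\psi\le\pi/2$, the polar angle of $\mathbf u_\psi$ lies in $[\psi,2\psi]$.*

The third lemma is the tool for Sect. 4. For $\gamma\in[0,1)$ let $t_*=2/(1+\gamma)$ and
$$V(t)=\begin{cases}(1+\gamma)t/2,&0\le t\le t_*,\\ \gamma+\sigma\sqrt{t-1},&t\ge t_*.\end{cases}$$
For $t\ge1$ let $\omega(t)=\arccos(t^{-1/2})$.

**Lemma 3.** *The function $V$ is increasing, concave and continuously differentiable. For $t\ge1$ we have $V(t)\ge\sqrt t\cos(\varphi-\omega(t))$, with equality when $t\ge t_*$. Moreover,*
$$\int_0^{\Lambda_S(\gamma)^2}V'(t)^2\,dt=1\qquad\text{and}\qquad\gamma\Lambda_S(\gamma)\le1.$$

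## 3 The Arc Perceptron

### 3.1 The Cosine Bound of the Arc Perceptron

Suppose first that the examples are unit vectors. The algorithm maintains an angle $D$ such that every past example is within angle $D$ of $\mathbf z$. It enlarges this cap as little as possible, which is the rule of [3] transferred to the sphere. It postpones the greedy step until the cap can no longer prove that the margin exceeds $\gamma$. Figure 1 gives the details.

> **The Arc Perceptron**, with parameter $\gamma=\cos\varphi$
>
> 1. $\mathbf z\gets\mathbf x_0$; $D\gets0$.
> 2. Get $\mathbf x$, and let $\beta$ be the angle between $\mathbf z$ and $\mathbf x$.
> 3. If $\beta\le D$, go to 2.
> 4. If $D<\beta<2\varphi-D$, move $\mathbf z$ to the point of $[\mathbf z,\mathbf x]$ at angle $(\beta-D)/2$ from $\mathbf z$, set $D\gets(\beta+D)/2$, and go to 2.
> 5. Otherwise, for this and every later example $\mathbf x$, move $\mathbf z$ to the shortest point of $[\mathbf z,\mathbf x]$.
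>
> When the input ends, output $(\mathbf z/\|\mathbf z\|,1/\|\mathbf z\|)$.

*Figure 1. The Arc Perceptron. Step 4 uses $\lambda=\|\mathbf w\|\sin\frac{\beta-D}2\big/\sin\frac{\beta+D}2$.*

For examples in the unit ball, we replace each $\mathbf x$ by the two unit vectors $(\mathbf x,\pm\sqrt{1-\|\mathbf x\|^2})$. This preserves $\gamma(X)$, because the new hull projects onto $\operatorname{conv}X$ and contains $\operatorname{conv}X\times\{0\}$. We form the output from the projection of $\mathbf z$ to $\mathbb R^n$, which follows the perceptron scheme and is no longer than $\mathbf z$.

**Theorem 4.** *For every $\gamma\in(0,1)$, the Arc Perceptron attains $\Lambda_P(\gamma)$ at margin $\gamma$. On every separable sequence of unit vectors, it makes at most $\gamma(X)^{-2}+\log_2(1/\gamma)$ mistakes on $\mathbf x_1,\dots,\mathbf x_T$.*

*Proof.* We may assume that the examples are unit vectors. The output is valid by Lemma 1, and separability gives $\beta<\pi$. We claim that, until step 5 is reached, $D<\varphi$, all past examples are within angle $D$ of $\mathbf z$, and
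$$\|\mathbf z\|\,g(D)\le1.\tag{2}$$
This holds initially, and step 3 preserves it. In a plane through the origin containing $\mathbf z$ and $\mathbf x$, choose coordinates with $\mathbf z=\|\mathbf z\|\mathbf c(D)$ and $\mathbf x=\mathbf c(D+\beta)$. By (2) and Lemma 2(2),
$$\mathbf u_\psi\cdot\mathbf z\le1\quad\text{for all }\psi\in(0,\pi).\tag{3}$$

In step 4, let $D'=(D+\beta)/2<\varphi$. The new point $\mathbf z'$ has polar angle $D'$. By the triangle inequality for angles, all examples so far are within $D'$ of it. Since $\mathbf u_{D'}\cdot\mathbf x=1$, inequality (3) gives $\|\mathbf z'\|g(D')=\mathbf u_{D'}\cdot\mathbf z'\le1$. This proves the claim.

If step 5 is never reached, then $\gamma(X)\ge\cos D>\gamma$. Otherwise, consider the first example handled there, for which $D+\beta\ge2\varphi$. The segment $[\mathbf z,\mathbf x]$ contains a point $\mathbf x'$ of polar angle $2\varphi$, and $\mathbf u_\varphi\cdot\mathbf x'=\|\mathbf x'\|\le1$. By Lemma 2(4), $[\mathbf z,\mathbf x']$ contains a point $\mathbf p$ in the direction of $\mathbf u_\varphi$. By (3),
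$$A(\varphi)\|\mathbf p\|=\mathbf u_\varphi\cdot\mathbf p\le1.$$
So $1/\|\mathbf z\|\ge\Lambda_P(\gamma)$ after this update, and later updates do not lengthen $\mathbf z$.

A mistake has $\beta\ge\pi/2$. In step 4 it at least halves $\pi/2-D$, which stays above $\pi/2-\varphi\ge\gamma$. There are thus at most $1+\log_2(1/\gamma)$ such mistakes. In step 5 a mistake gives
$$\|\mathbf z'\|^2\le\min_{t\in[0,1]}\big((1-t)^2\|\mathbf z\|^2+t^2\big)=\frac1{\|\mathbf z\|^{-2}+1}.$$
Since $1\le\|\mathbf z\|^{-2}\le\gamma(X)^{-2}$, this happens at most $\gamma(X)^{-2}-1$ times. ∎

The parameter can be removed at the cost of a second vector, in the manner of the pocket algorithm [13]. Run Figure 1 with $\varphi=\pi/2$, and form the output from the shortest point seen on any segment $[\mathbf z,\mathbf x]$. For each $\gamma$, this run agrees with the run for $\gamma$ until the latter reaches step 5. It therefore attains $\Lambda_P(\gamma)$ at all margins simultaneously.

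### 3.2 Optimality in the Perceptron Scheme

We first construct an adversary in the plane. It keeps turning in one direction as long as the algorithm follows, and reverses direction when the algorithm takes a short step.

**Lemma 5.** *Let $0<\varphi\le\pi/2$ and $0<\eta<\min\{\varphi,1/2\}$. Against any choices $\mathbf z_1=\mathbf b_0$, $\mathbf z_{i+1}\in[\mathbf z_i,\mathbf b_i]$, an adversary can adaptively present at most $2+\varphi/\eta$ unit vectors $\mathbf b_i\in\mathbb R^2$ such that*

1. *their convex hull contains a point of norm at most $\cos\varphi$, and*
2. *every point of every segment $[\mathbf z_i,\mathbf b_i]$ has norm at least $1/A(\varphi+2\eta)$.*

*Proof.* Choose $\mathbf b_0$ arbitrarily. The adversary keeps a number $\beta$, initially $2\eta$, and always rotates its coordinates so that the current point $\mathbf z$ has polar angle $\beta$. While $\beta<\varphi+\eta$, it maintains two properties.

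- (a) $\|\mathbf z\|g(\beta)\ge1$.
- (b) The hull of the presented vectors contains a path that avoids the origin, ends at $\mathbf z$, and along which the polar angle increases by at least $\beta-2\eta$.

Both hold initially. In each round the adversary presents $\mathbf c(2\beta)$. By (a) and Lemma 2(1), both ends of the current segment have inner product at least $1$ with $\mathbf u_\beta$. Every point of the segment therefore has norm at least $1/A(\beta)\ge1/A(\varphi+2\eta)$. The new point $\mathbf z'$ has a polar angle $\theta\in[\beta,2\beta]$, and
$$\|\mathbf z'\|f_\beta(\theta)\ge1.\tag{4}$$

**Case I: $\theta<\beta+\eta$.** Set $\beta'=\beta+\eta<\pi$. By (4) and Lemma 2, $\|\mathbf z'\|g(\beta')\ge1$. The segment from $\mathbf c(2\beta)$ to $\mathbf z'$ turns through the angle $2\beta-\theta>\beta'-2\eta$. Reflect the coordinates so that this turn is positive, and take this segment as the path in (b). If $\beta'\ge\varphi+\eta$, end the rounds and put $\psi=\beta'$.

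**Case II: $\theta\ge\beta+\eta$.** Set $\beta'=\theta$ and extend the path by $[\mathbf z,\mathbf z']$, which preserves (b). If $\beta'<\varphi+\eta$, then (a) follows from (4) and Lemma 2(2). Otherwise, end the rounds and put $\psi=\varphi+\eta$. Here $\beta<\psi\le\theta\le2\beta$, so (4) and Lemma 2(3) give $\|\mathbf z'\|f_\psi(\beta')\ge1$.

Each round increases $\beta$ by at least $\eta$, so there are at most $\varphi/\eta$ rounds. In both cases they end with
$$\varphi+\eta\le\psi\le\varphi+2\eta,\qquad\psi\le\beta'<2\psi,\qquad\mathbf u_\psi\cdot\mathbf z'\ge1,$$
in the coordinates where $\mathbf z'$ has polar angle $\beta'$. The last vector presented is $\mathbf c(2\psi)$. Every point of the last segment has inner product at least $1$ with $\mathbf u_\psi$, which completes the proof of part 2.

The path in (b), extended by the last segment, turns through at least $(\beta'-2\eta)+(2\psi-\beta')\ge2\varphi$. So the hull contains two points at angle exactly $2\varphi$, with norms $\rho,\rho'\in(0,1]$. The segment between them meets their bisector at distance $2\rho\rho'\cos\varphi/(\rho+\rho')\le\cos\varphi$ from the origin. This proves part 1. ∎

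**Theorem 6.** *Let $\gamma\in(0,1)$, $\varepsilon>0$ and $\kappa=\sqrt{1+\pi^2/4}$. For every deterministic algorithm that follows the perceptron scheme in $\mathbb R^3$:*

1. *There is a separable $X$ with $\gamma(X)\le\gamma$ on which no $\ell\ge\Lambda_P(\gamma)+\varepsilon$ is valid for the final hypothesis.*
2. *There is an $X$ with $\gamma(X)=\gamma$ on which $\mathbf w^*\cdot\mathbf v\le\Gamma_\kappa(\gamma)+\varepsilon$.*

*Proof.* Apply Lemma 5 with an angle $\varphi'$, and present $\mathbf x_i=(\sqrt{1-h^2}\,\mathbf b_i,\,h)$ for some $h\in(0,1)$. The algorithm's points stay at height $h$, and their rescaled first two coordinates make legal moves in Lemma 5. The vector $\mathbf e_3$ separates $X$ with margin $h$, and
$$\mathbf e_3\cdot\mathbf v=\frac h{\|\mathbf z_{T+1}\|}\le\frac{h}{\sqrt{h^2+(1-h^2)/A(\varphi'+2\eta)^2}},\qquad\gamma(X)^2\le h^2+\cos^2\varphi'.\tag{5}$$

For part 1, validity for the target $\mathbf e_3$ forces $\ell\le A(\varphi'+2\eta)/\sqrt{1-h^2}$. Take $\varphi'$ slightly larger than $\varphi$, and then take $h$ and $\eta$ small.

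For part 2, take $\varphi'=\pi/2$ and $h=\gamma$. Then $\gamma\mathbf e_3\in\operatorname{conv}X$, so $\gamma(X)=\gamma$ and $\mathbf w^*=\mathbf e_3$. Since $A(\pi/2)=\kappa$, the claim follows from (5) for small $\eta$. ∎

Lemma 5 controls all the segments, so the theorem also covers algorithms that output a pocketed point. It does not cover randomized step sizes on a sequence fixed in advance.

## 4 Algorithms with Bounded Memory

This section is a spherical counterpart of the theorem of [7]. Lemmas 7 and 9 play the role of their geometric inequality for nested point sets.

### 4.1 The Cosine Bound of the Lazy SVM

The algorithm in Figure 2 stores an example only when it violates the current margin noticeably. This storage rule is adapted from the ball covers of [5,14]. Our contribution is its exact analysis.

> **The Lazy SVM**, with parameter $\varepsilon\in(0,1)$
>
> 1. $Q\gets\{\mathbf x_0\}$. Throughout, $\mathbf z$ is the shortest point of $\operatorname{conv}Q$.
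> 2. For each example $\mathbf x$: if $\|\mathbf z\|>1/3$ and $\mathbf z\cdot\mathbf x<(1-\varepsilon)\|\mathbf z\|^2$, add $\mathbf x$ to $Q$.
> 3. Output $(\mathbf z/\|\mathbf z\|,1/\|\mathbf z\|)$, or "inseparable" if $\mathbf z=\mathbf 0$.

*Figure 2. The Lazy SVM.*

**Lemma 7.** *Let $\gamma\in(0,1)$. Let $\mathbf U_1,\dots,\mathbf U_m$ be vectors with $t_j=\|\mathbf U_j\|^2\in[1,\Lambda_S(\gamma)^2]$ and $\mathbf U_i\cdot\mathbf U_j\ge\min\{t_i,t_j\}$. If every example $\mathbf x$ of $X$ satisfies $\mathbf U_j\cdot\mathbf x\ge1$ for some $j$, then $\gamma(X)\ge\gamma$.*

*Proof.* Given $\mu_j\ge0$, let $M(t)=\sum_{j:\,t_j\ge t}\mu_j$. By Cauchy–Schwarz and Lemma 3,
$$\Big(\sum_j\mu_jV(t_j)\Big)^2=\Big(\int_0^\infty V'M\Big)^2\le\int_0^\infty M^2=\sum_{i,j}\mu_i\mu_j\min\{t_i,t_j\}\le\Big\|\sum_j\mu_j\mathbf U_j\Big\|^2.$$
So every convex combination of the vectors $\mathbf U_j/V(t_j)$ has norm at least $1$. By (1), some unit vector $\mathbf w$ satisfies $\mathbf w\cdot\mathbf U_j\ge V(t_j)$ for all $j$.

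By Lemma 3, $\omega(t_j)\le\varphi$, and the angle between $\mathbf w$ and $\mathbf U_j$ is at most $\varphi-\omega(t_j)$. A unit vector $\mathbf x$ with $\mathbf U_j\cdot\mathbf x\ge1$ is within angle $\omega(t_j)$ of $\mathbf U_j$, so $\mathbf w\cdot\mathbf x\ge\gamma$. The set $\{\mathbf x:\|\mathbf x\|\le1,\ \mathbf U_j\cdot\mathbf x\ge1\}$ is the convex hull of these unit vectors. Hence $\mathbf w$ has margin at least $\gamma$ on $X$. ∎

**Theorem 8.** *On every $X$, the Lazy SVM stores at most $2+8/\varepsilon^2$ examples and ends with $(1-\varepsilon)\Lambda_S(\gamma(X))\,\|\mathbf z\|\le1$. In particular, it attains $(1-\varepsilon)\Lambda_S(\gamma)$ at every margin $\gamma$.*

*Proof.* Let $\mathbf z_1,\dots,\mathbf z_m$ be the successive values of $\mathbf z$ of norm greater than $1/3$, and put $\mathbf y_j=\mathbf z_j/\|\mathbf z_j\|^2$. The set $Q$ only grows, so (1) gives $\mathbf y_i\cdot\mathbf y_j\ge\|\mathbf y_i\|^2$ for $i\le j$. The example $\mathbf x$ whose addition produces $\mathbf z_{j+1}$ satisfies $\mathbf y_j\cdot\mathbf x<1-\varepsilon$ and $\mathbf y_{j+1}\cdot\mathbf x\ge1$. Hence
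$$\|\mathbf y_{j+1}\|^2-\|\mathbf y_j\|^2\ge\|\mathbf y_{j+1}-\mathbf y_j\|^2>\varepsilon^2.$$
Since $1\le\|\mathbf y_j\|^2<9$, we get $|Q|\le m+1\le2+8/\varepsilon^2$.

The function $\Lambda_S$ is decreasing and smaller than $3$, so we are done if the final $\mathbf z$ has norm at most $1/3$. Otherwise put $\mathbf U_j=\mathbf y_j/(1-\varepsilon)$. Every example, stored or not, satisfies $\mathbf U_j\cdot\mathbf x\ge1$ for some $j$. If $\|\mathbf U_m\|<\Lambda_S(\gamma(X))$, then by continuity $\|\mathbf U_m\|\le\Lambda_S(\gamma)$ for some $\gamma\in(\gamma(X),1)$. This contradicts Lemma 7. ∎

### 4.2 Optimality under Subexponential Memory

We first show that Lemma 7 is sharp.

**Lemma 9.** *Let $\gamma\in[0,1)$ and $L>\Lambda_S(\gamma)^2$. There are numbers $0=t_0<t_1<\dots<t_k<L$ and vectors $\mathbf b_1,\dots,\mathbf b_k$ in the unit ball of $\mathbb R^k$ such that $\operatorname{conv}\{\mathbf b_j\}$ contains a point of norm at most $\gamma$, and*
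$$\mathbf B_j\cdot\mathbf b_j>1\ \text{ for all }j,\qquad\text{where }\ \mathbf B_j=\sum_{i\le j}\sqrt{t_i-t_{i-1}}\;\mathbf e_i.$$

*Proof.* Fix $L'\in(\Lambda_S(\gamma)^2,L)$, and space $t_1=t_*,\dots,t_k=L'$ equally. Let $s_i$ be the slope of the chord of $V$ over $[t_{i-1},t_i]$, let $s_{k+1}=0$, and put
$$\mathbf q=\sum_is_i\sqrt{t_i-t_{i-1}}\;\mathbf e_i=\sum_j(s_j-s_{j+1})\mathbf B_j.$$
The coefficients $s_j-s_{j+1}$ are nonnegative by Lemma 3, and $\mathbf q\cdot\mathbf B_j=V(t_j)$. As $k\to\infty$, we have $\|\mathbf q\|^2\to\int_0^{L'}V'^2>1$. Fix $k\ge2$ with $\|\mathbf q\|>1$.

Let $C_j=\{\mathbf x:\|\mathbf x\|\le1,\ \mathbf B_j\cdot\mathbf x\ge1\}$. Suppose that every point of $\operatorname{conv}\bigcup_jC_j$ has norm greater than $\gamma$. By (1), some unit $\mathbf w$ has $\mathbf w\cdot\mathbf x>\gamma$ on every $C_j$. The set $C_j$ contains all unit vectors within angle $\omega(t_j)$ of $\mathbf B_j$, so the angle between $\mathbf w$ and $\mathbf B_j$ is less than $\varphi-\omega(t_j)$. By Lemma 3, $\mathbf w\cdot\mathbf B_j\ge V(t_j)=\mathbf q\cdot\mathbf B_j$. Summing with weights $s_j-s_{j+1}$ gives $\mathbf w\cdot\mathbf q\ge\|\mathbf q\|^2$, which contradicts $\|\mathbf q\|>1$.

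The sets $C_j$ are convex, so some point of norm at most $\gamma$ is a convex combination of one point $\mathbf b_j$ from each. Finally, multiply all the $t_j$ by a factor slightly larger than $1$ to make the inequalities $\mathbf B_j\cdot\mathbf b_j\ge1$ strict. ∎

Next we hide each vector among decoys that agree with it only in its first coordinates. Fix vectors $\mathbf p_1,\dots,\mathbf p_k$ in the unit ball of $\mathbb R^d$ and integers $d_1\le\dots\le d_k\le d$. Let $P_j$ be the projection onto the first $d_j$ coordinates. Put $m=\lfloor n/d\rfloor$, and draw $\mathbf r_1,\dots,\mathbf r_d$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. They define an isometry into $\mathbb R^n$,
$$E\mathbf p=(p_1\mathbf r_1,\dots,p_d\mathbf r_d,0,\dots,0).$$

A *decoy for $\mathbf p_j$* is formed like $E\mathbf p_j$, with fresh independent copies of the $\mathbf r_i$ for $i>d_j$. The *null sequence* has $k$ blocks, and block $j$ consists of $N$ decoys for $\mathbf p_j$. In the *planted sequence*, one uniformly chosen decoy of each block $j$ is replaced by $E\mathbf p_j$. The proof of the next lemma is a hybrid argument of the kind used for the chained index problem [15,16].

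**Lemma 10.** *For every $\delta>0$ there is $c=c(k,d,\delta)>0$ such that the following holds for all sufficiently large $n$ and $T$, with $N=\lfloor\min\{T/k,e^{cn}\}\rfloor$.*

1. *For any algorithm with memory $s\le c\min\{T,e^{cn}\}$, the joint laws of the output and $E$ under the two sequences are within total variation distance $0.01$.*
2. *With probability at least $0.99$, for all $j$, every decoy $\mathbf x$ for $\mathbf p_j$ and every unit $\mathbf w\in\mathbb R^d$ satisfy $|E\mathbf w\cdot\mathbf x-\mathbf w\cdot P_j\mathbf p_j|\le\delta$.*

*Proof.* Let $H_j$ be the experiment in which blocks $1,\dots,j$ are null and the others are planted. To compare $H_{j-1}$ with $H_j$, condition on the algorithm's random bits, on $\mathbf r_1,\dots,\mathbf r_{d_j}$, and on the first $j-1$ blocks. These have the same law in both experiments and are independent of the tail $\tau=(\mathbf r_i)_{i>d_j}$.

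In both experiments, block $j$ is determined by independent uniform tails $\tau_1,\dots,\tau_N$, and the memory state $M$ after the block is a function of them. In $H_{j-1}$ we have $\tau=\tau_J$ for an independent uniform index $J$. In $H_j$ the tail $\tau$ is independent of $M$. The output and $E$ are generated from $(M,\tau)$ in the same way in both.

Independence of the $\tau_i$ gives $\sum_iI(M;\tau_i)\le s\ln2$. By convexity and Pinsker's inequality, the two laws of $(M,\tau)$ are within total variation distance
$$\frac1N\sum_i\sqrt{I(M;\tau_i)/2}\le\sqrt{s/N}\le\sqrt{2kc}.$$
Summing over $j$ proves part 1 for small $c$.

By Hoeffding's inequality, a fresh copy $\mathbf r_i'$ has $|\mathbf r_i\cdot\mathbf r_i'|>\delta$ with probability at most $2e^{-m\delta^2/2}$. There are at most $kdN$ fresh copies. If $c<\delta^2/(4d)$ and $n$ is large, then with probability at least $0.99$ none of these events occurs. Part 2 then follows from Cauchy–Schwarz. ∎

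**Theorem 11.** *Let $\gamma\in(0,1)$, $\varepsilon>0$ and $\kappa=\sqrt{1+e^2}$. There is $c>0$ such that, for all sufficiently large $n$ and $T$, every randomized algorithm with memory at most $c\min\{T,e^{cn}\}$ has the following limitations on sequences of at most $T$ examples.*

1. *It does not attain $\Lambda_S(\gamma)+\varepsilon$ at margin $\gamma$.*
2. *On some $X$ with $\gamma(X)=\gamma$, it has $\mathbf w^*\cdot\mathbf v\le\Gamma_\kappa(\gamma)+\varepsilon$ with probability at least $0.9$.*

*Proof.* **Part 1.** Let $\ell_0=\Lambda_S(\gamma)+\varepsilon$. Choose $\gamma'<\gamma$, $L>\Lambda_S(\gamma')^2$ and $h>0$ such that $h^2+\gamma'^2\le\gamma^2$ and $L/(1-h^2)<\ell_0^2$. Apply Lemma 9 to $\gamma'$ and $L$, and put
$$\mathbf p_j=(h,\sqrt{1-h^2}\,\mathbf b_j),\qquad d_j=j+1,\qquad\mathbf w=(0,\mathbf B_k)/\sqrt{t_k}.$$
Both sequences are separated by $E\mathbf e_1$. The planted sequence has $\gamma(X)\le\gamma$. On the other hand,
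$$\mathbf w\cdot P_j\mathbf p_j=\sqrt{(1-h^2)/t_k}\;\mathbf B_j\cdot\mathbf b_j>1/\ell_0.$$
For small $\delta$, Lemma 10(2) shows that the null sequence has $\gamma(X)>1/\ell_0$ with probability at least $0.99$. In that event every valid output has $\ell<\ell_0$, by Lemma 1(2).

An algorithm attaining $\ell_0$ would thus output $\ell\ge\ell_0$ with probability at least $2/3$ on the planted sequence, and at most $1/3+0.01$ on the null sequence. This contradicts Lemma 10(1).

**Part 2.** Here we hide a component of the separator itself. Apply Lemma 9 with margin $0$ and $L$ slightly larger than $\kappa^2$. In $\mathbb R^{k+1}$ put
$$\mathbf p_j=(\sigma\mathbf b_j,\gamma),\qquad\mathbf q_j=(\sigma\mathbf B_j/t_j,\gamma),\qquad\mathbf w=(\mathbf 0,1).$$
Then $\mathbf w\cdot\mathbf p_j=\gamma$ and $\gamma\mathbf w\in\operatorname{conv}\{\mathbf p_j\}$. The $\mathbf q_j$ are linearly independent. Change the orthonormal basis so that its first $j$ vectors span $\mathbf q_1,\dots,\mathbf q_j$ for each $j$, and set $d_j=j$.

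For $i\le j$ we have $\mathbf q_i\cdot\mathbf q_j=\sigma^2/t_j+\gamma^2=\|\mathbf q_j\|^2$ and $\mathbf q_i\cdot\mathbf w=\gamma$. Hence $P_j\mathbf w=\gamma\mathbf q_j/\|\mathbf q_j\|^2$. It follows that
$$\mathbf w\cdot P_j\mathbf p_j=\gamma\,\frac{\sigma^2\,\mathbf B_j\cdot\mathbf b_j/t_j+\gamma^2}{\sigma^2/t_j+\gamma^2}>\gamma,\qquad\|P_k\mathbf w\|=\frac{\gamma}{\sqrt{\gamma^2+\sigma^2/t_k}}\le\Gamma_\kappa(\gamma)+\frac\varepsilon2.$$
By Lemma 10(2) with small $\delta$, the planted sequence has $\gamma(X)=\gamma$ and $\mathbf w^*=E\mathbf w$ with probability at least $0.99$.

The null sequence is independent of $\mathbf r_{k+1}$. On it, the random variable $Y=\mathbf v\cdot E(\mathbf w-P_k\mathbf w)$ therefore has second moment at most $1/m$. For large $n$, we get $|Y|\le\varepsilon/2$ with probability at least $0.99$. By Lemma 10(1), the same event has probability at least $0.98$ on the planted sequence. So with probability at least $0.97$, the planted sequence has $\gamma(X)=\gamma$ and
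$$\mathbf w^*\cdot\mathbf v\le\|P_k\mathbf w\|+|Y|\le\Gamma_\kappa(\gamma)+\varepsilon.$$
Averaging gives a fixed sequence as required. ∎

Each example in these sequences is described by $n+O(1)$ bits, so the Lazy SVM processes them with $O(n/\varepsilon^2)$ bits. Allowing any subexponential memory does not improve on its cosine bound by more than the factor $1/(1-\varepsilon)$.

**Corollary 12.** *Consider distinguishing $\gamma(X)\ge\gamma$ from inseparable data in one pass. If $\gamma>1/\sqrt{1+e^2}\approx0.3453$, a deterministic algorithm can do this while storing $O_\gamma(1)$ examples. If $0<\gamma<1/\sqrt{1+e^2}$, success probability $2/3$ requires more than $c\min\{T,e^{cn}\}$ bits for large $n$ and $T$, where $c=c(\gamma)>0$.*

*Proof.* The Lazy SVM always has $\|\mathbf z\|\ge\gamma(X)$. On inseparable data, Theorem 8 gives $\|\mathbf z\|\le1/((1-\varepsilon)\sqrt{1+e^2})$. This proves the first claim.

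For the second, apply Lemma 9 with margin $0$ and $L=\gamma^{-2}$, and put $\mathbf p_j=\mathbf b_j$ and $d_j=j$. The planted sequence is inseparable. By Lemma 10(2) with $\mathbf w=\mathbf B_k/\sqrt{t_k}$, the null sequence has margin at least $\gamma$ with probability at least $0.99$. Now apply Lemma 10(1). ∎

## 5 Examples

Every algorithm in the perceptron scheme has $\mathbf w^*\cdot\mathbf v\ge\gamma(X)$, including the one that never updates. Aggressive ROMMA maximizes the cosine bound exactly at each step, yet it guarantees nothing more.

**Theorem 13.**

1. *For every $\gamma\in(0,1)$ and $\varepsilon>0$, there is a sequence in $\mathbb R^3$ with $\gamma(X)=\gamma$ on which Aggressive ROMMA ends with $\mathbf w^*\cdot\mathbf v\le(1+\varepsilon)\gamma$.*
2. *For every sufficiently small $\gamma$, there are five examples in $\mathbb R^3$ with $\gamma(X)=\gamma$ on which the MCP ends with $\mathbf w^*\cdot\mathbf v\le1.26\,\gamma$.*

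*Proof.* We use examples $\mathbf x_i=(\sigma\mathbf c(\theta_i),\gamma)$, two of whose angles differ by $\pi$. Then $\gamma(X)=\gamma$, $\mathbf w^*=\mathbf e_3$ and $\mathbf w^*\cdot\mathbf v=\gamma/\|\mathbf z_{T+1}\|$.

For part 1, take $\theta_i=i\pi/T$. Let $h_i=1-\|\mathbf z_i\|^2$ and $\rho_i=\|\mathbf z_i\|^2-\mathbf z_i\cdot\mathbf x_i$. By (1), $\mathbf z_i\cdot\mathbf x_{i-1}\ge\|\mathbf z_i\|^2$, so $\rho_i\le\pi/T$. If $\rho_i\le0$, there is no update. Otherwise $\|\mathbf x_i-\mathbf z_i\|^2=h_i+2\rho_i$, and moving to the shortest point gives
$$h_{i+1}-h_i=\frac{\rho_i^2}{h_i+2\rho_i}\le\frac{\rho_i}2,\qquad\text{so}\qquad h_{i+1}^2-h_i^2\le2\rho_i^2.$$
Since $h_1=0$, we get $h_{T+1}^2\le2\pi^2/T$. Thus $\|\mathbf z_{T+1}\|\to1$ as $T\to\infty$.

For part 2, take the angles $0^\circ,-59^\circ,61^\circ,92^\circ,121^\circ$. Let $\ell$ be the MCP's own cosine bound, and let $\mathbf y=\ell\,\mathbf w_i/\|\mathbf w_i\|$. On a unit example $\mathbf x$, the MCP updates when $\mathbf y\cdot\mathbf x\le1/2$. It then takes the direction of $\mathbf y+\mathbf x$ and adds $1-2\max\{0,\mathbf y\cdot\mathbf x\}$ to $\ell^2$.

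At $\gamma=0$, the four values of $\mathbf y\cdot\mathbf x$ are $0.515$, $0.485$, $0.484$ and $0.515$ to three decimals. So there are two updates. After the second, the vector $\mathbf y+\mathbf x$ has coefficient sum $2.178\ldots$ and norm $1.731\ldots$, which gives $1/\|\mathbf z_5\|<1.259$. All comparisons are strict, so the claim follows for small $\gamma$ by continuity. ∎

Table 1 compares these examples with the optima.

| Algorithm or class | Worst-case $\mathbf w^*\cdot\mathbf v/\gamma$ as $\gamma\to0$ |
|---|---|
| Aggressive ROMMA | $1$ |
| MCP | at most $1.26$ |
| Best deterministic perceptron scheme | $\sqrt{1+\pi^2/4}\approx1.862$ |
| Best with subexponential memory | $\sqrt{1+e^2}\approx2.896$ |

*Table 1. The cosine with the maximum margin separator after one pass.*

## Appendix A: Proofs of Sect. 2

*Proof (Lemma 1).* Part 1 follows from $\mathbf w\cdot\mathbf z\ge\min_i\mathbf w\cdot\mathbf x_i$. Part 2 is validity applied to $\mathbf w^*$. For part 3, let $S_i$ be the coefficient sum of $\mathbf w_i$, so that $\ell_i=S_i/\|\mathbf w_i\|$. Then $\ell_{i+1}=(S_i+\lambda_i)/\|\mathbf w_i+\lambda_i\mathbf x_i\|$. Divide the numerator and the denominator by $\|\mathbf w_i\|$. The case $\lambda_i=\infty$ is the limit. ∎

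*Proof (Lemma 2).* On $(0,\pi)$ we have $K>0$ and
$$g'=\frac{\sin\theta-\theta\cos\theta}{\sin^2\theta}>0,\qquad K'=\frac{2g'}{\sin\theta}>0,\qquad g''+g=\frac{2K}{\sin\theta}>0.$$
This gives the monotonicity. From $f_\psi(\theta)=\cos(2\psi-\theta)+K(\psi)\sin(2\psi-\theta)$ we get part 1, and also
$$f_\psi'(\psi)=\sin\psi-K(\psi)\cos\psi=g'(\psi)>0.\tag{6}$$
So $g-f_\psi$ and its derivative vanish at $\psi$. Since $f_\psi''+f_\psi=0$,
$$g(\theta)-f_\psi(\theta)=\int_\psi^\theta\sin(\theta-t)\,(g''+g)(t)\,dt\ge0$$
for $\theta\in[0,\pi)$. This is part 2.

For part 3, let $F=f_\psi-f_\beta$. Parts 1 and 2 give $F(\beta)\le0\le F(\psi)$. Since $F$ is a linear combination of sine and cosine,
$$\sin(\psi-\beta)F(\theta)=\sin(\theta-\beta)F(\psi)-\sin(\theta-\psi)F(\beta).$$
All three angle differences lie in $[0,\pi)$ and $\psi>\beta$, so $F(\theta)\ge0$.

Finally, the polar angle of $\mathbf u_\psi$ is $2\psi-\arctan K(\psi)$. For $\psi\le\pi/2$, (6) gives $\arctan K(\psi)\le\psi$, which is part 4. ∎

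*Proof (Lemma 3).* We have $t_*-1=(1-\gamma)/(1+\gamma)$. At $t_*$, both pieces of $V$ have value $1$ and slope $(1+\gamma)/2$. The linear piece is thus tangent to the increasing concave function
$$\gamma+\sigma\sqrt{t-1}=\sqrt t\cos(\varphi-\omega(t)),$$
which proves the first two assertions. For $L=\Lambda_S(\gamma)^2$,
$$\int_0^LV'^2=\frac{1+\gamma}2+\frac{1-\gamma^2}4\ln\frac{L-1}{t_*-1}=\frac{1+\gamma}2+\frac{1-\gamma}2=1.$$
For $\gamma>0$, the inequality $\gamma\Lambda_S(\gamma)\le1$ is equivalent to $e^x\le1/(1-x)$ with $x=1/(1+\gamma)$, and this holds for all $x<1$. ∎
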